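# LCPC: Complete Causal Discovery for Adjacency-Faithful Gaussian Models, with a List Size That Depends Only on the Number of Cancellations

Claude

*Autonomous unpublished manuscript*

When paths cancel, several Markov equivalence classes can explain the same data. Conservative PC (CPC) and its revision RCPC stay sound in this situation, but they do not tell us **how much ambiguity is real**. We bound it for linear Gaussian models that satisfy **adjacency faithfulness**, given the exact covariance matrix. Suppose there are at most $k$ cancellations, counted as independent algebraic relations among the parameters. We show that **at most $15^k(k!)^3$ classes fit the data under these assumptions, whatever the number of variables and the degree of the graph**, and that $2^k$ can occur. Given $k$, a sound and complete algorithm lists them. We also show that **$k$ adaptively chosen single-variable experiments identify the true class**, and that $k$ can be necessary.

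## Linear Gaussian Causal Inference Fundamentals

- **Model.** A directed acyclic graph (DAG) $G$ on $n$ observed variables has equations
$$X_v=\sum_{u\in Pa(v)}\lambda_{uv}X_u+\varepsilon_v ,$$
with independent centered Gaussian noises of variances $\omega_v>0$. Write $\Sigma$ for the covariance matrix and $K=\Sigma^{-1}$.

- **Rows.** The *row* of $v$ is the vector $r_v=(e_v-\sum_u\lambda_{uv}e_u)/\sqrt{\omega_v}$. Its *entries* are the numbers $r_v(u)$ for $u\in Pa(v)\cup\{v\}$. We have
$$K=\sum_v r_vr_v^{\top}.$$
The variable $\eta_v=r_v\cdot X$ has variance one. It is correlated with $X_v$ and uncorrelated with every other variable that is not a descendant of $v$. Every DAG to which $\Sigma$ is Markov has its own rows, obtained by regression.

- **Adjacency faithfulness** [Ramsey et al.'06]. A set $S$ *separates* $a,b\notin S$ if $X_a\perp\!\!\!\perp X_b\mid X_S$. Adjacency faithfulness says that no set separates two adjacent variables. We assume it of $G$ throughout.

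- **Compatible DAGs.** A DAG is *compatible* with $\Sigma$ if $\Sigma$ is Markov and adjacency-faithful to it.
  - All compatible DAGs have the same skeleton $\Gamma$, formed by the pairs that no set separates. Every Markov DAG with this skeleton is compatible.
  - Any compatible DAG could be the truth, so a *sound and complete* algorithm must return exactly their equivalence classes.
  - We write $Adj(v)$ for the neighbors of $v$, $|\Gamma|$ for the number of edges, and $\Delta$ for the maximum degree.

- **Markov equivalence.** An *unshielded triple* $\langle a,t,b\rangle$ has a center $t$ adjacent to two nonadjacent endpoints $a,b$. It is a *collider* if $a\to t\leftarrow b$. All triples below are unshielded.
  - Two DAGs are equivalent exactly when they have the same skeleton and the same colliders [Verma & Pearl'90].
  - An edge $u\to v$ is *covered* if $Pa(v)=Pa(u)\cup\{u\}$. Reversing it gives an equivalent DAG [Chickering'95].
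  - **Sink criterion** (compare [Dor & Tarsi'92]). Suppose every triple with center $s$ is a collider and no triple with endpoint $s$ is a collider. Directing all edges at $s$ into $s$ creates no cycle and changes no collider. So $s$ is a sink of an equivalent DAG.

## CPC Algorithm [Ramsey et al.'06] and Its Successors

CPC first finds $\Gamma$. For each triple $\langle a,t,b\rangle$ it then examines the separating sets of $a,b$ that lie inside $Adj(a)$ or inside $Adj(b)$. The triple is

- marked *collider* if none of these sets contains $t$;
- marked *non-collider* if all of them do;
- *underlined* otherwise.

The first two marks are correct in every compatible DAG. Indeed, the parents of the later endpoint form a separating set, and this set contains $t$ exactly when the triple is a non-collider. CPC finishes with the rules of [Meek'95].

We call a triple **ambiguous** if some separating set of its endpoints contains the center and another does not. Underlined triples are ambiguous.

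The closest earlier work is as follows.

- [Lee & Kocaoglu] show that CPC is incomplete and add two sound rules, obtaining RCPC. They trace misleading independences back to cancelled paths and then discount them. This idea of sources of unfaithfulness is our starting point.
- [Spirtes & Zhang'14] test the Markov condition for every consistent resolution of the underlined triples. The cost is exponential in the number of underlines.
- The sparsest permutation algorithm [Raskutti & Uhler'18] returns the compatible DAGs under our assumptions, by searching all $n!$ orders.
- Unfaithful parameters have measure zero [Spirtes et al.'00] and lie on hypersurfaces [Uhler et al.'13]. [Drton et al.'24] study what one additional independence implies in a Gaussian DAG model.
- [Mazaheri et al.'26] use interventions to relax faithfulness.

To our knowledge, no earlier work bounds the number of compatible classes, or the number of experiments needed to choose among them, by the number of cancellations alone.

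## CPC Can Be Exponentially Far from Complete

For $m\ge2$, let $G_m$ have two nonadjacent roots $a,b$ and further vertices $t_1,\dots,t_m$, with $Pa(t_i)=\{a,b,t_1,\dots,t_{i-1}\}$. Draw all row entries except $r_{t_m}(b)$ from a density. Choose that last entry so that
$$q:=K_{ab}=\sum_i r_{t_i}(a)\,r_{t_i}(b)=0 .$$

The polynomial $q$ is irreducible. Almost surely it divides every polynomial over $\mathbb Q$ that vanishes at the chosen entries. So an independence that holds here holds at all parameter values with $q=0$. This has two consequences.

- **Adjacency faithfulness holds.** Keep one edge and set all other off-diagonal entries to zero. Then $q=0$, and no set separates the ends of that edge.
- **Only $\emptyset$ and $\{t_1,\dots,t_m\}$ separate $a,b$.** Both sets do. If $t_i\in S$ and $t_j\notin S$, take $r_{t_i}(a)=r_{t_i}(b)=r_{t_j}(a)=1$ and $r_{t_j}(b)=-1$, with all other off-diagonal entries zero. Then $q=0$ and $S$ does not separate $a,b$.

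CPC therefore underlines all $m$ triples and orients nothing. Its output represents $2^m$ classes, one for each set $S$ of non-colliding centers (use the order $S,a,b$, then the rest). Exactly two of these classes are compatible. This suggests counting cancellations instead of underlines.

## Counting and Removing Sources of Unfaithfulness

**Number of cancellations.** Define
$$\kappa(\Sigma)=n+|\Gamma|-\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\Sigma).$$
The row entries of any compatible DAG generate an algebraic extension of $\mathbb Q(\Sigma)$. So $\kappa$ is the number of entries minus the largest number of algebraically independent ones.

- Parameters drawn from a density have $\kappa=0$ almost surely.
- Suppose an adversary sees this draw and then **overwrites any $k$ coefficients or variances**, preserving adjacency faithfulness. Then $\kappa\le k$, because the other parameters are still algebraically independent.
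- The example $G_m$ has $\kappa=1$.

**Lemma 1 (few independent gradients).** Fix a compatible DAG. Consider rational functions over $\mathbb Q$ of its row entries that are defined and vanish at the actual entries. Their gradients at that point span a space of dimension at most $\kappa(\Sigma)$.

*Proof.* If $j$ gradients are independent, some $j$ entries give a nonsingular Jacobian. These entries form a nonsingular solution of $j$ equations over the field generated by the other entries, so they are algebraic over that field. Hence $\kappa\ge j$. ∎

We need the gradient of a partial covariance. Fix $S$ and $a,b\notin S$, and put
$$M=\operatorname{Cov}(X\mid X_S),\qquad x=Me_a,\qquad z=Me_b .$$
The matrix $M$ is the inverse of the block of $K$ outside $S$, padded with zeros. Thus $dM=-M\,(dK)\,M$, which gives
$$\frac{\partial M_{ab}}{\partial r_v(u)}=-(r_v\cdot z)\,x_u-(r_v\cdot x)\,z_u .\tag{1}$$
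This is zero whenever $u\in S$.

**Tied rows.** A row of a compatible DAG is *tied* if its entries are algebraically dependent over the field generated by the entries of the other rows.

**Resets.** Let $v$ be a vertex and $Q$ a set of other vertices. Let $r$ be the row obtained by regressing $X_v$ on $X_Q$. Draw a vector $r^*$ supported on $Q\cup\{v\}$ from a density, with $r^*(v)>0$. To *reset $(v,Q)$* is to replace $\Sigma$ by
$$\Sigma^*=(K-rr^{\top}+r^*r^{*\top})^{-1}.$$
This simulates a random change in the mechanism of $v$, on the hypothesis that its parents are $Q$. It uses no other knowledge of the DAG.

**Lemma 2 (a reset removes a cancellation).** Let $H$ be compatible with $\Sigma$, and reset $(v,Pa_H(v))$. Almost surely $H$ is compatible with $\Sigma^*$. If the row of $v$ in $H$ is tied, then almost surely $\kappa(\Sigma^*)\le\kappa(\Sigma)-1$.

*Proof.* The matrix $\Sigma^*$ comes from the model on $H$ with one row replaced, so it is Markov to $H$. Let $F$ be the field generated by the other rows. The entries of $r^*$ are almost surely algebraically independent over $F$.

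Each partial covariance of an adjacent pair is a rational function of the row of $v$, with coefficients in $F$. It is nonzero at $r$, hence nonzero at $r^*$. So adjacency faithfulness is preserved. If $r$ is tied, replacing it by $r^*$ strictly increases the transcendence degree. ∎

A cancellation may involve long paths and distant parameters. Even so, every triple that it makes ambiguous points to rows that are tied.

**Lemma 3 (ambiguity locates tied rows).** Let $\langle a,t,b\rangle$ be ambiguous and let $H$ be any compatible DAG.

1. The row of $t$ in $H$ is tied.
2. If $t\to b$ in $H$, the row of $b$ in $H$ is tied.

*Proof.* Suppose the row $r=r_v$ in question is not tied. Hold the other rows fixed. Any rational function over $\mathbb Q$ of the row entries that vanishes at the actual $r$ then vanishes identically in $r$, and so do its derivatives in $r$.

Let $S$ separate $a,b$, and define $M,x,z$ as above. Then $x_b=z_a=0$ and $x_a,z_b>0$. By (1),
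$$(r\cdot z)\,x_u+(r\cdot x)\,z_u=0\qquad\text{for all }u\in Pa(v)\cup\{v\}.\tag{2}$$

*Claim.* If $r\cdot z=0$ and $z_u\ne0$ for some $u\in Pa(v)\cup\{v\}$, then $\eta_v$ is uncorrelated with $X_S$ and with $X_b$.

To see this, differentiate $r\cdot z=r^{\top}Me_b$ with respect to $r(u)$:
$$0=z_u-(r^{\top}Me_u)(r\cdot z)-(r^{\top}Mr)\,z_u=z_u\,(1-r^{\top}Mr).$$
So $\operatorname{Var}(\eta_v\mid X_S)=1=\operatorname{Var}(\eta_v)$, which means that $\eta_v$ is uncorrelated with $X_S$. It follows that
$$\operatorname{Cov}(\eta_v,X_b)=\operatorname{Cov}(\eta_v,X_b\mid X_S)=r\cdot z=0 .$$
This proves the claim.

There are three cases. Since the triple is ambiguous, we may choose in each case whether $t\in S$.

- *$v=t$ and the triple is a collider.* Choose $S\ni t$. Equation (2) at $u=a$ gives $r\cdot z=0$. The claim with $u=b$ makes $\eta_t$ uncorrelated with $X_t$, a contradiction.

- *$v=t$ and the triple is a non-collider.* By symmetry assume $t\to b$. Choose $S\not\ni t$. Adjacency faithfulness gives $x_t,z_t\neq0$. Multiplying (2) by $r(u)$ and summing gives $(r\cdot x)(r\cdot z)=0$. Equation (2) at $u=t$ then forces both factors to vanish. The claim with $u=t$ gives $\operatorname{Cov}(\eta_t,X_b)=0$. So $Pa(t)$ separates the adjacent vertices $t,b$, a contradiction.

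- *$v=b$ and $t\to b$.* Choose $S\not\ni t$. Equation (2) at $u=b$ gives $r\cdot x=0$. At $u=t$ it then gives $r\cdot z=0$, since $x_t\ne0$. The claim with $u=b$ makes $\eta_b$ uncorrelated with $X_b$, a contradiction. ∎

## List CPC (LCPC) Algorithm

Lemmas 2 and 3 suggest a bounded search tree: guess the parents of a vertex with a tied row, reset, and repeat at most $k$ times. The difficulty is that a vertex of large degree has exponentially many possible parent sets. We show that $O(k^3)$ guesses cover all compatible classes.

For a vertex $s$, put $B(s)=Adj(s)\cup\{s\}$. Let $U(s)$ be the set of neighbors of $s$ that are adjacent to every other vertex of $B(s)$.

A **screen at $s$** is a list $(p,c,Y)$ such that $p,c\in Adj(s)$ are nonadjacent, $Y\subseteq U(s)$, and $B(s)\setminus(Y\cup\{p,c\})$ separates $p,c$. Let $C(s)$ be the set of vertices that occur as $p$ or $c$ in a screen at $s$.

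Given a budget $k$, call $s$ **eligible** if:

- (E1) $K_{sw}=0$ for every $w\notin B(s)$;
- (E2) no triple with center $s$ is marked non-collider, and no triple with endpoint $s$ is marked collider;
- (E3) $|C(s)|\le2k$.

**Procedure List$(\Sigma,\Gamma,k)$.**

**Step 1:** If there are no vertices, return the empty DAG. Otherwise mark the triples of $\Gamma$ as CPC does. If no separating set is found for some triple, return nothing.

**Step 2:** If some eligible vertex lies in no underlined triple, choose one such vertex $s$. Call List on the marginal covariance and skeleton without $s$, with budget $k$. Add $s$ to each result as a sink with parents $Adj(s)$, and return these DAGs.

**Step 3:** Otherwise, return nothing if $k=0$. If $k\ge1$, select $2k+1$ eligible vertices, or all of them if there are fewer. For each selected $s$, make the following guesses.

a) Guess $(s,Adj(s))$.

b) For each $c\in C(s)$, fix any $p\in Adj(s)\setminus\{c\}$ that is not adjacent to $c$. Let $\mathcal Y$ be the family of sets $Y$ for which $(p,c,Y)$ is a screen at $s$. Skip $c$ if $\mathcal Y$ is empty. Otherwise put $Y^0=\bigcap\mathcal Y$.
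   - I. For $i=1,\dots,k+1$, as long as possible, choose a set $Y_i\in\mathcal Y$ other than $Y^0$ that contains none of $u_1,\dots,u_{i-1}$. Pick $u_i\in Y_i\setminus Y^0$ and guess $(u_i,\,B(s)\setminus\{u_i\})$.
   - II. If at most $k$ vertices were picked, also guess $(c,\,(Adj(c)\cap B(s))\setminus Y^0)$.

**Step 4:** For each guess separately, reset it in $\Sigma$. If the new precision matrix is positive definite, call List$(\Sigma^*,\Gamma,k-1)$. Return all the results.

**LCPC** finds $\Gamma$ as CPC does and runs List$(\Sigma,\Gamma,k)$. It outputs the classes of those returned DAGs to which the original $\Sigma$ is Markov.

**Theorem 1.** Let $\Sigma$ come from an adjacency-faithful linear Gaussian DAG model with $\kappa(\Sigma)\le k$.

1. The compatible DAGs form at most $15^k(k!)^3$ Markov equivalence classes.
2. Given $\Sigma$ and $k$, LCPC outputs exactly these classes with probability one. After the skeleton search it uses $15^k(k!)^3\,2^{\Delta}\operatorname{poly}(n,k)$ exact arithmetic operations.

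The factor $2^\Delta$ is already present in the marking step of CPC.

The proof needs three more lemmas. In each of them $H$ is a compatible DAG and $\kappa(\Sigma)\le k$.

**Lemma 4.** Every sink $s$ of $H$ is eligible.

*Proof.* Only the row $r_s$ has an entry at $s$, which gives (E1). Condition (E2) follows from the correctness of the marks.

For (E3), take a screen $(p,c,Y)$ with separating set $S$, so that $s\in S$. Apply (1) to $\operatorname{Cov}(X_p,X_c\mid X_S)$, with $x=Me_p$ and $z=Me_c$. Restrict the gradient to the coordinates $r_s(u)$ with $u\in Adj(s)\setminus U(s)$. It vanishes for $u\notin\{p,c\}$, since these $u$ lie in $S$. At $u=c$ it equals $-(r_s\cdot x)z_c$, where $z_c>0$.

Now $r_s\cdot x=\operatorname{Cov}(\eta_s,\xi)$, where $\xi$ is the residual of $X_p$ on $X_S$. The coefficient of $X_s$ in $\xi$ is nonzero by adjacency faithfulness. Since $s$ is a sink, $X_s$ is the only variable correlated with $\eta_s$. Hence $r_s\cdot x\ne0$.

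By symmetry, the restricted gradient has support exactly $\{p,c\}$. By Lemma 1, at most $k$ of these restricted gradients span all the others. The union of all their supports therefore has size at most $2k$. ∎

**Lemma 5.** At most $2k$ eligible vertices are endpoints of colliders of $H$.

*Proof.* Let $s$ be eligible and let $s\to v\leftarrow w$ be a collider. By (E1), the function $K_{sw}=\sum_y r_y(s)r_y(w)$ vanishes. Call the entries $r_y(u)$ with $u$ fixed the *column* $u$. The gradient of $K_{sw}$ is supported in columns $s$ and $w$. It is nonzero in column $s$, since $r_v(w)\neq0$ by adjacency faithfulness.

By Lemma 1, at most $k$ such gradients span all the others. So all of them together meet at most $2k$ columns. ∎

**Lemma 6.** Let $s$ be selected in Step 3, and suppose it is not an endpoint of a collider of $H$. Then some guess $(v,Q)$ made for $s$ has the following property: in some DAG equivalent to $H$, the parents of $v$ are $Q$ and the row of $v$ is tied.

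*Proof.* First suppose every triple with center $s$ is a collider of $H$. By the sink criterion, $s$ is a sink of an equivalent DAG. Step 2 did not apply, so $s$ lies in an underlined triple. It is either the center of that triple or, in this DAG, a child of the center. By Lemma 3 its row is tied, so guess a) works.

Now suppose some triple with center $s$ is a non-collider. Then $s$ has a child outside $U(s)$. Write $B=B(s)$ and fix a topological order of $H$. Let $c$ be the last vertex of $Adj(s)\setminus U(s)$, and let $Y$ be the set of vertices of $B$ after $c$. Then $Y\subseteq U(s)$, and all vertices of $Y\cup\{c\}$ are children of $s$.

Every parent of a child of $s$ lies in $B$, because $s$ is not an endpoint of a collider. Therefore
$$Pa_H(c)=(Adj(c)\cap B)\setminus Y,\tag{3}$$
and the parents of each $y\in Y$ are exactly the vertices of $B$ before $y$.

Let $p$ be any other vertex of $B$ that is not adjacent to $c$. Such a vertex exists, and it precedes $c$. The Markov condition at $c$ shows that $(p,c,Y)$ is a screen. So $c\in C(s)$, and $Y\in\mathcal Y$ for the vertex $p$ fixed in Step 3 b). Let $u_1,\dots,u_j$ be the vertices picked there.

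*Case 1: some $u_i$ lies in $Y$.* The edge between two consecutive vertices of $Y$ is covered, and this remains true after any two consecutive ones are exchanged. So we can move $u_i$ to the end of $Y$. In the resulting equivalent DAG its parents are $B\setminus\{u_i\}$.

Since $u_i\in Y\setminus Y^0$, one separating set of $p,c$ omits $u_i$ and another contains it. Thus $\langle p,u_i,c\rangle$ is ambiguous, and the row of $u_i$ is tied by Lemma 3(1). A guess of type I works.

*Case 2: no $u_i$ lies in $Y$.* We first show that $j\le k$. Put
$$S_i=B\setminus(Y_i\cup\{p,c\}),\qquad f_i=\operatorname{Cov}(X_p,X_c\mid X_{S_i}).$$
Each $f_i$ vanishes at the actual entries.

Fix $i$ and write $u=u_i$. Let $\xi,\zeta$ be the residuals of $X_p,X_c$ on $X_{S_i}$, so that $x=\operatorname{Cov}(X,\xi)$ and $z=\operatorname{Cov}(X,\zeta)$ in (1). The vertex $u$ lies in $U(s)$ and precedes $c$, so it is a parent of every $v\in Y\cup\{c\}$. For these $v$, equation (1) reads
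$$\frac{\partial f_i}{\partial r_v(u)}=-\operatorname{Cov}(\eta_v,Z),\qquad Z=z_u\,\xi+x_u\,\zeta .$$

The variable $Z$ is a linear combination of the variables in $B$. Its coefficient on $X_c$ is $x_u$, which is nonzero because $u\notin S_i$ is adjacent to $p$. Let $v$ be the last vertex with a nonzero coefficient in $Z$. Then $v\in Y\cup\{c\}$ and $\operatorname{Cov}(\eta_v,Z)\ne0$.

So the gradient of $f_i$ is nonzero at the coordinate $r_v(u_i)$. For $l>i$, the gradient of $f_l$ is zero at this coordinate, because $u_i\in S_l$. The $j$ gradients are therefore independent, and Lemma 1 gives $j\le k$.

It follows that the picking stopped because no set was available. The set $Y$ contains no picked vertex, so it must equal $Y^0$. By (3), guess II is $(c,Pa_H(c))$.

Finally, $\langle p,s,c\rangle$ is a non-collider of $H$, so it is not marked collider. By (E2) it is not marked non-collider either. It is therefore underlined. Since $s\to c$, the row of $c$ is tied by Lemma 3(2). ∎

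**Proof of Theorem 1.**

*Soundness.* Every DAG that LCPC keeps is Markov and has skeleton $\Gamma$, so it is compatible.

*Completeness.* We show that if $H$ is compatible with $\Sigma$ and $\kappa(\Sigma)\le k$, then List almost surely returns a DAG equivalent to $H$. We use induction on $n+k$. The case $n=0$ is immediate. For $n>0$, Step 1 does not fail, because $H$ supplies a separating set for every triple.

Suppose Step 2 applies to $s$. By (E2) and the correctness of the marks, $s$ satisfies the sink criterion in $H$. So we may assume it is a sink of $H$. Then $H-s$ is compatible with the marginal covariance, and its rows are the remaining rows of $H$. Deleting some entries lowers the transcendence degree by at most their number, so $\kappa$ does not increase. By induction the call returns a DAG equivalent to $H-s$. Adding the sink $s$ gives a DAG equivalent to $H$.

Suppose Step 2 does not apply. A sink of $H$ is eligible by Lemma 4, so it lies in an underlined triple. Its row is tied by Lemma 3, and hence $k\ge\kappa\ge1$.

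Some selected vertex is not an endpoint of a collider of $H$. If all eligible vertices were selected, take the sink. Otherwise $2k+1$ were selected, and Lemma 5 provides one.

By Lemmas 6 and 2, one of the resets gives a matrix $\Sigma^*$ with $\kappa(\Sigma^*)\le k-1$ that is compatible with a DAG equivalent to $H$. The induction hypothesis applies to that call.

*Size.* With budget $k\ge1$, Step 3 makes at most
$$(2k+1)\bigl(1+2k(k+1)\bigr)=4k^3+6k^2+4k+1\le15k^3$$
guesses, and each lowers the budget by one. Step 2 does not branch. The recursion therefore has at most $15^k(k!)^3$ leaves, each of which yields at most one DAG. Together with completeness, this proves part 1.

*Time.* The recursion has depth at most $n+k$. In each call, the marks, screens and guesses are computed from subsets of neighborhoods in $2^\Delta\operatorname{poly}(n,k)$ operations. Each reset and each final Markov check takes polynomially many operations. ∎

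## Completing CPC with Experiments

An *experiment* on $t$ replaces $X_t$ by an independent Gaussian variable and reports the exact new covariance matrix. As is well known, this reveals $Pa_G(t)$: for $u\ne t$, the precision entry $K_{tu}$ changes by $-r_t(t)r_t(u)$. Such differences of precision matrices are used, for example, in [Squires et al.'23].

Start from the observational $\Sigma$ and its skeleton.

**Step 1:** Mark the triples as CPC does, using the current matrix. Stop if none is underlined.

**Step 2:** Choose **any** underlined triple and run an experiment on its center $t$.

**Step 3:** Reset $(t,Pa_G(t))$ in the current matrix and go to Step 1.

The reset is only a computation. The procedure does not need to know $\kappa$.

**Theorem 2.** For an adjacency-faithful linear Gaussian DAG model, this procedure almost surely stops after at most $\kappa(\Sigma)$ experiments. Its final marks determine the Markov equivalence class of the true DAG.

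*Proof.* By Lemma 2, the true DAG stays compatible with the current matrix. By Lemma 3(1), the row that is reset is tied. So each round lowers the nonnegative integer $\kappa$ by at least one. At the end no triple is underlined, and every mark is correct for the true DAG. ∎

**Corollary.** Under the same assumptions there are at most $2^{\Delta\kappa(\Sigma)}$ compatible classes.

*Proof.* Fix the choice of triple and the random draw for each possible history. The procedure becomes a decision tree with at most $2^\Delta$ outcomes per experiment. Taking any compatible DAG as the truth leads, within $\kappa(\Sigma)$ steps, to a leaf that determines its class. ∎

## Example 1 (Application of LCPC)

Take $G_m$ and $k=1$. Every vertex lies in an underlined triple, so Step 2 does not apply. The vertex $s=t_1$ is eligible, with $C(s)=\{a,b\}$ and $\mathcal Y=\{\emptyset\}$. If it is selected, it gives three guesses.

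- Resetting $(t_1,Adj(t_1))$ destroys the independence of $a,b$ given all the $t_i$. Step 2 then recovers the class in which every triple is a collider.
- Resetting $(a,Adj(a))$ or $(b,Adj(b))$ destroys the marginal independence of $a,b$. Step 2 then recovers the class with no colliders.

At most 15 guesses in total thus reduce the $2^m$ classes left by CPC to the two compatible ones. One experiment, on any $t_i$, decides between them.

## Example 2 (Sharpness of the Bounds)

Take $k$ disjoint copies of $G_2$, with parameters drawn independently as above. Then $\kappa=k$ and $\Delta=3$.

- Each copy has two compatible classes, so there are $2^k$ in all. Exponential dependence on $k$ in Theorem 1 is unavoidable. By the Corollary, the largest possible number of classes is $2^{\Theta(k)}$ for every fixed degree bound $\Delta\ge3$.
- Fewer than $k$ single-variable experiments leave some copy untouched. Switching that copy to its other class changes none of the observed distributions. So the bound in Theorem 2 is optimal among all strategies that use single-variable experiments.

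## Scope of the Results

- For unbounded degree, the largest possible number of classes lies between $2^k$ and $15^k(k!)^3$. We have not determined its exact growth.
- The number $\kappa$ counts every algebraic relation over $\mathbb Q$, including relations that cause no unfaithfulness. The bounds are informative for parameters that are generic apart from a few constraints.
- The results concern exact covariance matrices and fully observed linear Gaussian models. The algorithms use the matrix itself in addition to independence tests. We prove no finite-sample guarantee.

## Reference

Chickering, D. M. "A transformational characterization of equivalent Bayesian network structures." Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence. 1995.

Dor, D., and M. Tarsi. "A simple algorithm to construct a consistent extension of a partially oriented graph." Technical Report R-185, UCLA. 1992.

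Drton, M., L. Henckel, B. Hollering, and P. Misra. "Faithlessness in Gaussian graphical models." arXiv:2404.05306. 2024.

Lee, K., and M. Kocaoglu. "RCPC: A sound causal discovery algorithm under orientation unfaithfulness." Purdue University.

Mazaheri, B., J. Zhang, and C. Uhler. "Relaxing faithfulness with intervention-only causal discovery." arXiv:2607.11816. 2026.

Meek, C. "Causal inference and causal explanation with background knowledge." Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence. 1995.

Ramsey, J., P. Spirtes, and J. Zhang. "Adjacency-faithfulness and conservative causal inference." Proceedings of the Twenty-Second Conference on Uncertainty in Artificial Intelligence. 2006.

Raskutti, G., and C. Uhler. "Learning directed acyclic graph models based on sparsest permutations." Stat 7. 2018. arXiv:1307.0366.

Spirtes, P., C. Glymour, and R. Scheines. Causation, Prediction, and Search. Second edition. MIT Press, 2000.

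Spirtes, P., and J. Zhang. "A uniformly consistent estimator of causal effects under the k-triangle-faithfulness assumption." Statistical Science 29. 2014.

Squires, C., A. Seigal, S. Bhate, and C. Uhler. "Linear causal disentanglement via interventions." Proceedings of the International Conference on Machine Learning. 2023.

Uhler, C., G. Raskutti, P. Bühlmann, and B. Yu. "Geometry of the faithfulness assumption in causal inference." Annals of Statistics 41. 2013.

Verma, T., and J. Pearl. "Equivalence and synthesis of causal models." Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence. 1990.
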